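\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\one{\mathbf{1}}
\def\calB{\mathcal{B}}
\def\calD{\mathcal{D}}
\def\calH{\mathcal{H}}
\def\Te{T_\epsilon}
\def\Ks{K_{*}}
\def\tphi{\tilde\phi}
\def\tP{\widetilde P}
\def\tD{\widetilde D}
\def\tO{\widetilde O}

\begin{document}
\title{Stochastic Primal-Dual Algorithms with a Near-Optimal Number of Full Passes for Problems without Bilinear Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-decomposable convex function of $n$ non-smooth losses can be minimized by mixing stochastic updates with occasional passes over all the losses. We determine, up to logarithmic factors, how many passes are needed if the number of stochastic updates is not to grow with $n$. For problems that are strongly convex and strongly concave with condition number $\kappa$, the answer is $\kappa^{1/4}$, whereas acceleration gives $\kappa^{1/2}$. For distributionally robust optimization to accuracy $\epsilon$, the answer is $\epsilon^{-1/2}$ over arbitrary convex subsets of a $\chi^2$ ball, and $\epsilon^{-2/5}$ over arbitrary convex sets of bounded density. Polylogarithmically many passes suffice when the density is also bounded below. All of these rates follow from one formula. The upper bound comes from a restarted algorithm that keeps, for every loss, either a primal slack or a dual weight. The lower bound holds for every randomized algorithm, even if the outer function is fully known.
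\end{abstract}

\section{Introduction}
We study the convex-concave problem
\begin{align}\label{eqn:main}
\min_{x\in X}\max_{y\in Y}\; y^{\top}\ell(x)-\phi^*(y)+g(x),
\end{align}
where $\ell=(\ell_1,\ldots,\ell_n)$ collects convex Lipschitz losses, $g$ is convex, and $\phi^*$ is a convex function whose domain $Y$ lies in the probability simplex. The corresponding primal problem is
\begin{align}\label{eqn:primal}
\min_{x\in X}\; P(x):=\phi(\ell(x))+g(x).
\end{align}
The losses may be non-smooth, and $\phi$ need not be a sum over coordinates. The leading example is distributionally robust optimization (DRO), where $Y$ is the ambiguity set and $\phi^*$ is a penalty.

If $\phi$ is an average, stochastic subgradient descent solves (\ref{eqn:primal}) at a cost independent of $n$. For general $\phi$, the weight of one loss depends on the values of all the others. \citet{yan2019} dealt with this by interleaving stochastic updates with exact dual updates, each of which takes a \emph{pass} over the $n$ losses. Under strong convexity and strong concavity they need $O(\log(1/\epsilon))$ passes and $O(1/\epsilon)$ stochastic updates. However, the second count contains the squared norm of the stochastic dual gradient. If each update reads a single loss, this count grows linearly with $n$ (see Section~\ref{sec:prel}). So a basic question about the scheme remains: {\bf how many passes are needed to make the number of stochastic updates independent of $n$?}

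{\bf We answer this question} up to logarithmic factors. Let each loss be $G$-Lipschitz, let $g$ be $\mu$-strongly convex, let $\phi^*$ be $\gamma n$-strongly convex, and let $\tau/n\le y_i\le\rho/n$ on $Y$. The values $\gamma=0$, $\tau=0$ and $\rho=n$ are allowed. Put
\begin{align}\label{eqn:Kstar}
\kappa=\frac{G^2}{\mu\gamma},\qquad \Te=\frac{G^2}{\mu\epsilon},\qquad
\Ks=1+\min\Big\{\kappa^{1/4},\ (\rho^2\Te)^{1/5},\ \Te^{1/3},\ \frac{\rho}{\tau}\Big\}.
\end{align}
Here $\Te$ is the usual iteration count for an average of losses.
\begin{itemize}
\item Theorem~\ref{thm:upper} shows that $\tO(\Ks)$ passes suffice. In the setting of \citet{yan2019}, it gives $\tO(\kappa^{1/4})$ passes and $\tO(\Te+\kappa^{5/4})$ evaluations of single losses.
\item Theorem~\ref{thm:lower} shows that $\Omega(\Ks/\log n)$ passes are necessary, unless the algorithm evaluates $\Omega(n/(\Ks^3\log n))$ single losses.
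\end{itemize}
Thus a logarithmic number of passes is not enough in general. Yet the true number is well below both the square-root rate of acceleration and the cube-root rate known for the maximum of $n$ losses.

These results count accesses to the losses. We treat $X$, $g$ and $\phi^*$ as known, and assume that auxiliary convex problems that involve only known data are solved exactly. We make no claim about the arithmetic cost of those problems.

\section{Related Work}
\citet{yan2020} removed the exact dual updates of \citet{yan2019}, and \citet{zhanglan2020} obtained optimal rates for nested problems. These bounds depend on the noise in an estimate of the whole vector $\ell(x)$, so they grow with $n$ when one loss is read at a time. A dependence on $n$ also appears in the bandit method of \citet{namkoong2016} and the block-coordinate method of \citet{wangyang2025}. The variance-reduced method of \citet{mehta2024} requires smooth losses.

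For general $\phi$, one can freeze the weights after each pass, minimize the weighted sum stochastically, and accelerate the outer loop in the manner of gradient sliding \citep{lan2016}. This takes $\tO(\sqrt\kappa)$ passes, or $\tO(1/\epsilon)$ without strong convexity. We know of no better published bound for general $\phi$. \citet{lanzhang2023} prove that $\Theta(1/\epsilon)$ communication rounds are optimal for structured non-smooth losses, in a model without separate queries to single losses.

More is known for special $\phi$. For CVaR and the $\chi^2$ divergence, no pass is needed \citep{levy2020}. For the maximum of the losses, ball-oracle acceleration needs $\tO(n\epsilon^{-2/3}+\epsilon^{-2})$ evaluations, and this is optimal \citep{carmon2021,asi2021}. \citet{carmonhausler2022} extend this rate to group DRO and $f$-divergences. The lower bound for the maximum places large weights on a few losses, so it says nothing about diffuse ambiguity sets.

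We borrow several ideas. Our outer iteration is an implicit form of fictitious play \citep{brown1951}, in line with the game view of acceleration \citep{lanzhou2018,wangabernethy2018}. Searching for a step size that produces a prescribed movement comes from \citet{monteiro2013} and \citet{carmon2021}; see \citet{karmarkar2025} for matrix games. Entropy smoothing is due to \citet{nesterov2005}, and \citet{carmonhausler2022} use it to stabilize weights. We keep one affine minorant per loss as in \citet{sdca2013}, and aggregate minorants as in \citet{kiwiel1983}. The lower bound combines a chain of differences \citep{carmon2021}, pointer chasing \citep{nisan1993} and limited independence \citep{wegman1981}. The new ingredients are the slack-or-weight certificate of Definition~\ref{def:cert}, which is an approximate analogue of strict complementarity \citep{goldman1956}, and the use of a code as an ambiguity set.

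\section{Preliminaries}\label{sec:prel}
We write $\|\cdot\|$ for the Euclidean norm, $\one_I$ for the indicator vector of $I\subseteq[n]$, and $x^*,P^*$ for a minimizer and the minimum of $P$. Inequalities between vectors are coordinatewise, and $1/0=\infty$. The notation $\tO$ hides logarithmic factors, including powers of $\log n$.

\begin{ass}\label{ass:main}
The data of Problem~(\ref{eqn:main}) satisfy the following.
\begin{enumerate}
\item[(1)] $X\subseteq\R^d$ is closed and convex, and $g:X\to\R$ is closed and $\mu$-strongly convex with $\mu>0$.
\item[(2)] Each $\ell_i:\R^d\to\R$ is convex and $G$-Lipschitz.
\item[(3)] $\phi^*$ is closed and proper, and $\phi^*-\frac{\gamma n}{2}\|\cdot\|^2$ is convex for some $\gamma\ge0$.
\item[(4)] Every $y\in Y=\mathrm{dom}(\phi^*)$ satisfies $\sum_iy_i=1$ and $\tau/n\le y_i\le\rho/n$, where $0\le\tau\le1\le\rho\le n$.
\end{enumerate}
\end{ass}

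A \emph{single query} chooses $i\in[n]$ and $x\in X$, and receives $\ell_i(x)$ and a subgradient $\ell_i'(x)$ selected by a fixed rule. A \emph{pass} chooses $x^1,\ldots,x^n\in X$, and then receives the answers to all the queries $(i,x^i)$ at once. An algorithm may interleave the two kinds of access adaptively.

{\bf Remark.} The scaling in (3) is that of the $\chi^2$ penalty: $\frac{\lambda_1}{2}\|ny-\one\|^2$ has $\gamma=\lambda_1n$. The iteration bound of \citet{yan2019} contains the term $L^2G_\ell^2B^2/(\mu\epsilon)$. Here $L=1/(\gamma n)$, the Lipschitz constant $G_\ell$ of the map $\ell$ can be $\sqrt nG$, and the dual gradient estimate built from one loss has norm $B$ of order $n\max_i|\ell_i|$. For losses of unit size this term is $n\Te/\gamma^2$.

By (4), $\phi$ is non-decreasing and $\phi(u+t\one)=\phi(u)+t$. The \emph{cut} of $\ell_i$ at $w$ is the affine function $\ell_i(w)+\ell_i'(w)^\top(\cdot-w)$. A \emph{model} is a vector $c=(c_1,\ldots,c_n)$ in which each $c_i$ is a convex combination of cuts of $\ell_i$. Since $c\le\ell$, every $y\in Y$ and every model $c$ satisfy
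\[
D(y,c):=\min_{x\in X}\big\{y^\top c(x)+g(x)\big\}-\phi^*(y)\le P^*.
\]
We often use the following fact. If a $\mu$-strongly convex function $S$ is minimized over a convex set at $w$, then $S(v)\ge S(w)+\frac\mu2\|v-w\|^2$ on that set. Hence, for an affine function $a$,
\begin{align}\label{eqn:tilt}
\min(S+a)\ge S(w)+a(w)-\|\nabla a\|^2/(2\mu).
\end{align}
Let $x_g$ minimize $g$ over $X$, let $c$ consist of the cuts at $x_g$, and let $y$ attain the maximum in (\ref{eqn:main}) at $x_g$. Then (\ref{eqn:tilt}) gives
\begin{align}\label{eqn:init}
P(x_g)-D(y,c)\le G^2/(2\mu).
\end{align}
We may therefore assume $\Te\ge1$.

\section{Main Results}
We first give the algorithm and its guarantee, then the matching lower bound, and finally an extension to the local error bound condition.

\subsection{Restarted Algorithm for Strongly Convex Problems}
Let $\eta=1/200$, $\Lambda=\log(800n\Te)$ and $K=\lceil C\Lambda\Ks\rceil$, where $C$ is a large absolute constant. The algorithm runs one epoch for each level $\Delta=2^{-j}G^2/\mu>\epsilon$, $j=0,1,\ldots$. The parameters of an epoch are
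\begin{align}\label{eqn:param}
\delta=\frac{\eta\Delta}{K},\quad R=\sqrt{\frac{128\delta}{\mu}},\quad \alpha=\frac{32GR}{K},\quad r=\frac{\alpha\Lambda}{\eta},\quad Q=\min\Big\{\rho,\frac r\gamma\Big\},\quad m=\frac{2Q}{\eta Kn}.
\end{align}
Thus $r=C_1\Lambda G\sqrt{\Delta/\mu}\,K^{-3/2}$ for an absolute constant $C_1$, and
\[
\frac{16nrm}{\Delta}=\frac{32rQ}{\eta K\Delta}\le\frac{32}{\eta}\min\Big\{\frac{C_1^2\Lambda^2\kappa}{K^4},\ \frac{C_1\Lambda\rho\sqrt{\Te}}{K^{5/2}}\Big\}.
\]
For large $C$ we have $R\le G/\mu$ and $\alpha\le4G^2/\mu$ at all levels, and $r\le\Delta/2$ at the first level. Moreover, one of the following holds at all levels, according to which term attains the minimum in (\ref{eqn:Kstar}):
\begin{center}
\begin{tabular}{lll}
Case A: & $16nrm\le\eta\Delta$, & for the terms $\kappa^{1/4}$ and $(\rho^2\Te)^{1/5}$;\\
Case B: & $r\le\eta\Delta$, & for the term $\Te^{1/3}$;\\
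Case C: & $m\le\tau/n$, & for the term $\rho/\tau$.
\end{tabular}
\end{center}
Case A is the main one. Each epoch hands the following object to the next.

\begin{defi}\label{def:cert}
A certificate at level $\Delta$ consists of $x\in X$, $y\in Y$, a model $c$ and a set $I\subseteq[n]$ such that
\[
\phi(\ell(x)+r\one_I)+g(x)-D(y,c)\le\Delta\qquad\text{and}\qquad y_i\ge m\ \text{ for all } i\notin I.
\]
\end{defi}

So each loss has either a slack or a weight. The losses in $I$ can be raised by $r$ at little cost, which lets us smooth $\phi$ in those coordinates. The other losses carry weight at least $m$, so their nonlinearity is already penalized by the Lagrangian. In both cases, a linear model of the loss will be accurate enough for a step of size $1/K$. Enforcing the alternative costs about $nrm$ in objective value, and the requirement $nrm\lesssim\Delta$ produces the exponents $1/4$ and $1/5$.

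{\bf The surrogate.} Given a certificate $(x_0,\bar y_0,\bar c_0,I)$, define
\[
h(y)=\alpha\sum_{i\in I}y_i\log\frac1{y_i},\qquad
b(y)=4r\sum_{i=1}^n\min\{y_i,4m\}=\min_{s\in[0,4r]^n}\Big\{y^\top s+4m\sum_{i=1}^n(4r-s_i)\Big\}.
\]
In Cases B and C we set $b=0$ instead. Let $\psi=\phi^*-h-b$, and let $\tphi,\tP,\tD$ be defined as $\phi,P,D$ with $\psi$ in place of $\phi^*$. We have $t\log(1/t)\le\Lambda t+e^{-\Lambda}$ and $\alpha ne^{-\Lambda}\le\eta\Delta$. Therefore, on $Y$,
\begin{align}\label{eqn:hb}
0\le h(y)\le\eta r\,y^\top\one_I+\eta\Delta,\qquad 0\le b(y)\le\eta\Delta.
\end{align}
Finally, let $p=\frac{Q}{Kn}\one_{[n]\setminus I}$.

{\bf The subproblem.} Within an epoch, the state is a triple $(x,\bar y,\bar c)$ with $\bar y\ge2p$. Let $L=\bar y^\top\bar c+g$, let $\bar v$ minimize $L$ over $X$, and let $\calB=\{v\in X:\|v-\bar v\|\le R\}$. For a step size $\beta\in[0,1/K]$, put $u=(1-\beta)\ell(x)$ and $q=((1-\beta)\bar y-p)^\top\bar c+g$, and define
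\begin{align*}
F(v)&=\tphi(u+\beta\ell(v))+p^\top\ell(v)+q(v),\\
W(y,c)&=y^\top u-\psi(y)+\min_{v\in\calB}\big\{(p+\beta y)^\top c(v)+q(v)\big\}\ \le\ \min_{\calB}F.
\end{align*}
The routine $\textsc{Solve}(\beta)$, given in Appendix~\ref{app:solve}, returns $v\in\calB$, $y\in Y$ and a model $c$ with $F(v)-W(y,c)\le\delta$. We call this output \emph{short} if $\|v-\bar v\|\le3R/4$. It proposes the new state
\begin{align}\label{eqn:update}
x^+=(1-\beta)x+\beta v,\qquad \bar y^+=(1-\beta)\bar y+\beta y,\qquad
\bar y_i^+\bar c_i^+=((1-\beta)\bar y_i-p_i)\bar c_i+(p_i+\beta y_i)c_i,
\end{align}
with $\bar c_i^+=\bar c_i$ if $\bar y_i^+=0$. Put $u^+=u+\beta\ell(v)$, so that $u^+\ge\ell(x^+)$. In Case A, the minimax theorem and the second formula for $b$ give a slack vector $s\in[0,4r]^n$ with
\begin{align}\label{eqn:slack}
\tphi(u^+)=\max_{y'\in Y}\big\{y'^\top(u^++s)-\phi^*(y')+h(y')\big\}+4m\sum_i(4r-s_i).
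\end{align}

{\bf A step} is taken according to the first of the following rules that applies.
\begin{enumerate}
\item[(S1)] If $\textsc{Solve}(1/K)$ is short, apply (\ref{eqn:update}) with this output.
\item[(S2)] If $\textsc{Solve}(0)$ is not short, keep $x$ and $\bar y$. Replace $\bar c$ by the model on the segment from $\bar c$ to the proposed $\bar c^+$ that maximizes $\tD(\bar y,\cdot)$. This counts as a step of size $0$.
\item[(S3)] Otherwise, bisect $[0,1/K]$, keeping a short output at the left end and a non-short output at the right end. Stop when the length is at most $\mu^2R^2/(1024G^2)$, and apply (\ref{eqn:update}) with the output at the left end.
\end{enumerate}

\begin{algorithm}[t]
\caption{Restarted Implicit Fictitious Play}\label{alg:main}
\begin{algorithmic}[1]
\STATE Take $(x_0,\bar y_0,\bar c_0)=(x_g,y,c)$ from (\ref{eqn:init}) and $\Delta=G^2/\mu$. Let $I=\emptyset$ in Case C and $I=[n]$ otherwise.
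\WHILE{$\Delta>\epsilon$}
\STATE Form the parameters (\ref{eqn:param}) and the surrogate. Set $k=0$ and $a_0=1$.
\WHILE{$a_k>\eta$}
\STATE Increase $k$ by one and take a step, obtaining the state $(x_k,\bar y_k,\bar c_k)$.
\STATE Record its size $\beta_k$, its vector $y_k$ and, in Case A, its slack $s_k$. Set $a_k=(1-\beta_k)a_{k-1}$.
\ENDWHILE
\STATE Let $J=k$, and let $\omega_k=\beta_ka_J/(a_k(1-a_J))$ for $1\le k\le J$.
\STATE Replace $(x_0,\bar y_0,\bar c_0)$ by $(\sum_k\omega_kx_k,\ \bar y_J,\ \bar c_J)$.
\STATE In Case A, replace $I$ by $\{i:\bar y_{J,i}<m\}$. In all cases, halve $\Delta$.
\ENDWHILE
\STATE Return $x_0$.
\end{algorithmic}
\end{algorithm}

The method is summarized in Algorithm~\ref{alg:main}. Whenever a step starts from the state $k$, we have $\bar y_k\ge a_k\bar y_0\ge\eta\bar y_0\ge2p$, as required.

\begin{thm}\label{thm:upper}
Under Assumption~\ref{ass:main}, Algorithm~\ref{alg:main} returns a point $x$ with $P(x)-P^*\le\epsilon$ with probability one. The expected number of passes is $O(\Lambda^4\Ks)$. The expected number of single queries is $\tO(\Te+\Ks^5)$ in Case A, $\tO(\Te)$ in Case B, and $\tO(\rho^2\Te)$ in Case C.
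\end{thm}

{\bf Remark.} Since one may always take $\tau=0$, the total number of loss evaluations is
\[
\tO\Big(n+n\kappa^{1/4}+\kappa^{5/4}+\frac{G^2}{\mu\epsilon}\Big).
\]
Apart from logarithms, the coefficient of $1/\epsilon$ is the same as for an average of losses. It does not involve $n$, $\gamma$ or the size of the losses.

\begin{proof}
We use two lemmas, proved in Appendices~\ref{app:solve} and~\ref{app:step}.

\begin{lem}\label{lem:solve}
Let $M=1/K+\|p\|_1$. The routine $\textsc{Solve}(\beta)$ can be implemented with an expected number $O(\Lambda)$ of passes and $O(\Lambda(1+M^2G^2/(\mu\delta)))$ of single queries.
\end{lem}

We track an upper bound $U_k\ge\tP(x_k)$. Let $U_0=\tP(x_0)$. A step (S2) leaves it unchanged, and any other step sets it to $\tphi(u^+)+(1-\beta)g(x)+\beta g(v)$. Let $\Gamma_k=U_k-\tD(\bar y_k,\bar c_k)\ge0$.

\begin{lem}\label{lem:step}
A step (S1) gives $\Gamma_k\le(1-\beta_k)\Gamma_{k-1}+\delta$. A step (S2) or (S3) gives $\Gamma_k\le(1-\beta_k)\Gamma_{k-1}-3\delta$. Every output of \textsc{Solve} satisfies $\tphi(u^+)-y^\top u^++\psi(y)\le\delta$.
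\end{lem}

By (\ref{eqn:init}) and $r\le\Delta/2$, the algorithm starts with a certificate. We show that an epoch turns a certificate at level $\Delta$ into one at level $\Delta/2$. This proves correctness, because a certificate at level $\Delta$ has $P(x)-P^*\le\Delta$.

\emph{Step 1: the surrogate is accurate.} By (\ref{eqn:hb}),
\[
\phi(w)\le\tphi(w)\le\phi(w+\eta r\one_I)+2\eta\Delta\qquad\text{for all }w.
\]
In particular $\Gamma_0\le2\Delta$. Evaluating $\tP$ at $(1-\eta)x^*+\eta x_0$ and using convexity gives
\begin{align}\label{eqn:surr}
P^*\le\min\tP\le(1-\eta)P^*+\eta\big(\phi(\ell(x_0)+r\one_I)+g(x_0)\big)+2\eta\Delta\le P^*+3\eta\Delta.
\end{align}

\emph{Step 2: the gap contracts.} In a step (S1) we have $\delta=\beta_k\eta\Delta$. So Lemma~\ref{lem:step} gives, by induction,
\begin{align}\label{eqn:gap}
\Gamma_k\le2a_k\Delta+\eta\Delta.
\end{align}
There are at most $K\log(1/\eta)+1$ steps (S1). Each of them raises $\Gamma$ by at most $\delta$, and every other step lowers it by at least $3\delta$. Since $\Gamma_0\le2K\delta/\eta$, the epoch has $J=O(K)$ steps.

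\emph{Step 3: the dual value.} Write $\bar y=\bar y_J$ and $D_J=D(\bar y,\bar c_J)$. The old certificate implies
\[
r\,\bar y^\top\one_I\le\big[\phi(\ell(x_0)+r\one_I)+g(x_0)\big]-\big[\bar y^\top\ell(x_0)-\phi^*(\bar y)+g(x_0)\big]\le\Delta+P^*-D_J.
\]
By (\ref{eqn:surr}) and (\ref{eqn:gap}), $D_J+h(\bar y)+b(\bar y)=\tD(\bar y,\bar c_J)\ge P^*-3\eta\Delta$. With (\ref{eqn:hb}) this yields $P^*-D_J\le6\eta\Delta+\eta(P^*-D_J)$. Hence
\begin{align}\label{eqn:dual}
P^*-D_J\le12\eta\Delta.
\end{align}

\emph{Step 4: the primal value.} Put $s_k=0$ in Cases B and C. The weights $\omega_k$ sum to one, and steps of size $0$ have weight $0$. For the other steps, $\phi(\ell(x_k)+s_k)+g(x_k)\le U_k$; in Case A this follows from (\ref{eqn:slack}). Define
\[
\hat x=\sum_k\omega_kx_k,\qquad \hat s=\sum_k\omega_ks_k,\qquad w=\ell(\hat x)+\hat s,\qquad U=\phi(w)+g(\hat x).
\]
By convexity, $U\le\sum_k\omega_kU_k\le\min\tP+\sum_k\omega_k\Gamma_k$. Also $\sum_k\beta_k\le\log(1/a_J)$ and $a_J\le\eta$, so $\sum_k\omega_ka_k\le2\eta\log(1/\eta)$. Combining (\ref{eqn:surr})--(\ref{eqn:dual}),
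\begin{align}\label{eqn:UD}
U-D_J\le\big(16+4\log(1/\eta)\big)\eta\Delta\le\Delta/5.
\end{align}
Neither $r$ nor $m$ increases when $\Delta$ is halved, so it is enough to verify the new certificate with their current values. In Case B, raising all losses by $r$ costs $r\le\eta\Delta$. In Case C, all weights are at least $m$. Thus (\ref{eqn:UD}) settles these two cases.

\emph{Step 5: slack or weight in Case A.} Consider a step of positive size. Take $y'=y_k$ in (\ref{eqn:slack}) and use the last claim of Lemma~\ref{lem:step}:
\begin{align*}
\delta&\ge y_k^\top s_k+4m\sum_i(4r-s_{k,i})-b(y_k)\\
&\ge\sum_i(4m-y_{k,i})_+(4r-s_{k,i})\ \ge\ 16mr\sum_i\Big(1-\frac{y_{k,i}}{4m}-\frac{s_{k,i}}{4r}\Big)_+.
\end{align*}
The last expression is convex in $(y_k,s_k)$. So it is also at most $\delta$ at $(\hat y,\hat s)$, where $\hat y=\sum_k\omega_ky_k$. Since $\bar y=a_J\bar y_0+(1-a_J)\hat y$, we have $\hat y\le2\bar y$.

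Let $I^+=\{i:\bar y_i<m\}$ and $E=\{i\in I^+:\hat s_i<r\}$. Each $i\in E$ contributes at least $1/4$ to the sum, so $|E|\le\delta/(4mr)$. We claim that
\begin{align}\label{eqn:exc}
\phi(w+r\one_E)\le\phi(w)+(U-D_J)+r|E|(m+Q/n).
\end{align}
If $Q=\rho$, this follows from $y_i\le\rho/n$. Suppose $Q=r/\gamma$, and let $y^w$ attain the maximum defining $\phi(w)$. Strong concavity gives
\[
y^\top w-\phi^*(y)\le\phi(w)-\tfrac{\gamma n}{2}\|y-y^w\|^2\qquad\text{for all }y\in Y.
\]
Because $\bar y^\top w-\phi^*(\bar y)+g(\hat x)\ge D_J$, the choice $y=\bar y$ shows that $\frac{\gamma n}2\|\bar y-y^w\|^2\le U-D_J$. Consequently,
\begin{align*}
r\,y^\top\one_E&\le rm|E|+r\sqrt{|E|}\,\big(\|y-y^w\|+\|y^w-\bar y\|\big)\\
&\le rm|E|+\tfrac{\gamma n}2\|y-y^w\|^2+(U-D_J)+\frac{r^2|E|}{\gamma n}.
\end{align*}
Adding the last two displays and maximizing over $y$ proves (\ref{eqn:exc}).

Now $r|E|(m+Q/n)\le\frac\delta4(1+\eta K/2)\le\eta\Delta$, and $r\one_{I^+}\le\hat s+r\one_E$. Therefore
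\[
\phi(\ell(\hat x)+r\one_{I^+})+g(\hat x)-D_J\le2(U-D_J)+\eta\Delta\le\Delta/2,
\]
which is the new certificate.

\emph{Step 6: the cost.} There are $O(\Lambda)$ epochs, each with $O(K)$ steps. Since $\log K=O(\Lambda)$, a step calls \textsc{Solve} $O(\Lambda)$ times. Lemma~\ref{lem:solve} then gives $O(\Lambda^3K)=O(\Lambda^4\Ks)$ passes. As $M\le(1+Q)/K$, an epoch makes $\tO(K+(1+Q)^2G^2/(\mu\Delta))$ single queries. In Case A we have $Q\le K\Delta/r$, so $Q^2G^2/(\mu\Delta)=O(K^5)$. In Case B we have $p=0$, so $Q$ does not appear. In Case C we use $Q\le\rho$.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $G,\mu,\epsilon>0$, $\gamma\ge0$, $0\le\tau\le1/2$ and $2\le\rho\le n$. Let the integers $J\ge0$ and $T\ge1$ satisfy
\[
J+1\le\frac{c_0\Ks}{\log n},\qquad T\le\frac{c_0\,n}{\Ks^3\log n}.
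\]
Then there are $X$, $g$ and $\phi^*$, in dimension polynomial in $n$, for which the following holds. For every randomized algorithm that makes at most $J$ passes and $T$ single queries, there are losses such that Assumption~\ref{ass:main} holds and the output $x$ has $P(x)-P^*>\epsilon$ with probability at least $0.9$.
\end{thm}

{\bf Remark.} The algorithm knows $\phi$ and has unlimited computing power. Each of the four terms in (\ref{eqn:Kstar}) is therefore sharp up to logarithms, and the budget $T$ covers Algorithm~\ref{alg:main} once $n$ is large. The theorem does not restrict algorithms that make order $n$ adaptive single queries. We do not know whether these can reduce the total number of evaluations below $n\Ks$.

\begin{proof}
We hide a path in a layered graph. Each edge is attached to a random set of losses, and $\phi$ reacts only to sets that are codewords. Single queries cannot tell a codeword from a random set, and a pass can inspect only a small part of the graph.

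\emph{Parameters.} Let $N=\lfloor c_1\Ks\rfloor$, where $c_1$ is a small absolute constant and $c_0$ is small relative to $c_1$. The hypotheses force $\Ks$ to be large and $N^3\le n$. Put $\lambda=\max\{\tau,\sqrt{120N^3/\Te}\}$. By (\ref{eqn:Kstar}),
\[
\lambda\le\min\Big\{\frac12,\frac{\rho}{1600N}\Big\},\qquad \kappa\ge10^5N^4.
\]
Rescaling the variable and the objective can produce any pair $(G,\mu)$, and it preserves $\kappa$ and $\Te$. So we may assume $G=\sqrt2$ and $\mu=\lambda/(10N^2)$. Then
\begin{align}\label{eqn:lbpar}
\epsilon=\frac{20N^2}{\lambda\Te}\le\frac{\lambda}{6N},\qquad \gamma=\frac{20N^2}{\lambda\kappa}\le\frac1{5000\lambda N^2}.
\end{align}
Let $B$ be the power of two in $[100N^2,200N^2)$. Let $k=\lfloor n/(2B)\rfloor$ and $l=\lceil\log_2(3400nN^4)\rceil=O(\log n)$. For small $c_0$,
\begin{align}\label{eqn:lbsize}
k\ge n/(4B),\qquad (J+1)l\le N,\qquad T\log_2n+7\le6kN/B.
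\end{align}

\emph{The outer function.} Identify $kB$ of the indices with $[k]\times[B]$, and call the others idle. At least $n/2$ indices are idle; let $\nu$ be the uniform distribution on them. For $f:[k]\to[B]$, let $S_f=\{(a,f(a)):a\in[k]\}$.

We use a family $\calH$ of at most $n^T$ such functions, for which the values of a random member at any $T$ distinct arguments are independent and uniform. To construct it, take all polynomials of degree less than $T$ over the smallest field of characteristic two with at least $\max\{k,B\}$ elements, and keep $\log_2B$ bits of each value.

Let $\mathcal W$ be the set of $w\in\R^n$ that satisfy $0\le w\le\frac{\lambda}{Nk}\one$ and $w\le\frac\lambda kw'$ for some $w'\in\mathrm{conv}\{\one_{S_f}:f\in\calH\}$. Define
\[
y^\circ=\tfrac\tau n\one+(1-\tau)\nu,\qquad Y=\{y^\circ+w-\|w\|_1\nu:\ w\in\mathcal W\},\qquad \phi^*(y)=\tfrac{\gamma n}2\|y-y^\circ\|^2\ \text{ on }Y.
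\]
The set $Y$ is compact and convex. Since $\|w\|_1\le\lambda\le1-\tau$, it consists of probability vectors with entries at least $\tau/n$. Idle entries are at most $2/n$, and the others are at most $(\tau+800\lambda N)/n\le\rho/n$. By (\ref{eqn:lbpar}),
\begin{align}\label{eqn:pen}
0\le\phi^*(y)\le\tfrac\gamma2\lambda^2(800N+2)\le0.1\lambda/N\qquad\text{on }Y.
\end{align}

\emph{The losses.} The graph has a source $(0,0^l)$ and nodes $(t,z)$ for $t\in[N]$ and $z\in\{0,1\}^l$. From each node $(t-1,z)$, two edges lead to layer $t$. They are obtained by deleting the first bit of $z$ and appending $0$ or $1$.

The vector $x$ has one coordinate for each node other than the source, and we give the source the value $1$. Let
\[
X=\{x\in[0,1]^{N2^l}:\|x\|^2\le N\},\qquad g(x)=\tfrac\mu2\|x\|^2,\qquad d_e(x)=x_{\mathrm{tail}(e)}-x_{\mathrm{head}(e)}-\tfrac1{4N}.
\]
Draw uniform bits $\sigma_1,\ldots,\sigma_N$. They determine a path $e_1,\ldots,e_N$ from the source. Given the path, draw independent functions $f_e:[k]\to[B]$, uniformly from $\calH$ if $e$ is on the path and uniformly from all functions otherwise. Set
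\[
\ell_i(x)=\max\big(\{0\}\cup\{d_e(x):i\in S_{f_e}\}\big).
\]
These losses are convex and $\sqrt2$-Lipschitz, and they take values in $[0,1]$ on $X$. The oracle returns the gradient of the first maximizing term in a fixed order.

\emph{The optimal value is small.} Let $x^\sigma\in X$ be the indicator of the nodes on the path. Then $d_e(x^\sigma)>0$ only for the $N$ edges that branch off the path. Let $O$ be the union of their sets $S_{f_e}$, so that $\ell(x^\sigma)\le\one_O$.

For a fixed $f$, the size $|S_f\cap O|$ is binomial with mean at most $kN/B$. By the Chernoff bound, it exceeds $6kN/B$ with probability at most $2^{-6kN/B}$. By (\ref{eqn:lbsize}), with probability at least $0.99$ this happens for no $f\in\calH$. In that event, using $\tau\le\lambda$,
\begin{align}\label{eqn:small}
P^*\le P(x^\sigma)\le\frac{\tau Nk}{n}+\frac{6\lambda N}{B}+\frac{\mu N}{2}\le0.115\,\frac\lambda N.
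\end{align}

\emph{Missing the end of the path is costly.} Let $Z=\sum_{s<t}|S_{f_{e_s}}\cap S_{f_{e_t}}|$. Then $\E Z\le kN^2/(2B)\le k/200$, so $Z\le k/10$ with probability at least $0.95$. Assume this holds, and let $x\in X$ have value at most $1/4$ at the last node of the path. The differences telescope, so $\sum_td_{e_t}(x)\ge1/2$.

Let $w\in\mathcal W$ equal $\lambda/(Nk)$ on $\bigcup_tS_{f_{e_t}}$ and $0$ elsewhere. Since $0\le\ell_i\le1$,
\[
w^\top\ell(x)\ge\frac{\lambda}{Nk}\Big(k\sum_td_{e_t}(x)-Z\Big)\ge0.4\,\frac\lambda N.
\]
Idle losses vanish, so (\ref{eqn:pen}) gives $P(x)\ge0.3\lambda/N$. By (\ref{eqn:lbpar}) and (\ref{eqn:small}), $P(x)-P^*>\epsilon$.

\emph{The algorithm misses the end of the path.} Say that $x$ \emph{touches} the edge $e$ if $x_{\mathrm{tail}(e)}\ge1/(4N)$. A point of $X$ touches at most $2(16N^3+1)\le34N^3$ edges. The answer to a query of the loss $(a,j)$ at $x$ depends only on the values $f_e(a)$ for the touched edges $e$.

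We generate the functions lazily, starting with all edges closed. At a single query of the loss $(a,j)$, we draw $f_e(a)$ uniformly for every closed edge $e$, unless it has been drawn already. At a pass, we open every closed edge that is touched by one of the $n$ points. To open $e$ is to complete $f_e$ according to its conditional law given $\sigma$ and the values drawn so far. At most $T$ values are drawn while an edge is closed. By $T$-wise independence, this procedure gives the correct law of the interaction.

Now consider an ideal experiment with one change. When the $j$-th pass opens an edge that ends in a layer beyond $jl$, its function is completed uniformly, whatever $\sigma$ is. The two experiments can be coupled so that they agree until such an edge lies on the path.

In the ideal experiment, the points of the $j$-th pass are independent of the bits $\sigma_t$ with $t>(j-1)l$. A given node in a layer beyond $jl$ lies on the path only if $l$ of these bits take prescribed values. So the experiments differ with probability at most $34JnN^3\,2^{-l}\le0.01$.

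Likewise, by (\ref{eqn:lbsize}), the ideal output is independent of the last $l$ bits. It has at most $16N$ coordinates above $1/4$. The last node of the path is among them with probability at most $16N2^{-l}\le0.01$.

Altogether, the algorithm succeeds with probability at most $0.08$ on the random instance. Hence it does so on some fixed instance.
\end{proof}

\subsection{The Algorithm under the LEB Condition}
Strong convexity can be replaced by the local error bound (LEB) condition used by \citet{yan2019}, here imposed on the initial sublevel set. Let $X^*$ be the set of minimizers of $P$.

\begin{cor}\label{cor:leb}
Let Assumption~\ref{ass:main} hold with $g$ merely convex. Suppose that a point with gap at most $\epsilon_0$ is given, and that $\mathrm{dist}(x,X^*)\le c(P(x)-P^*)^\theta$ whenever $P(x)-P^*\le\epsilon_0$, for known $c>0$ and $\theta\in[0,1]$. Define $\Ks$ by the last formula in (\ref{eqn:Kstar}), with
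\[
\Te=1+\frac{c^2G^2}{\epsilon^{2(1-\theta)}},\qquad \kappa=\frac{c^2G^2}{\gamma}\max\{\epsilon^{2\theta-1},\epsilon_0^{2\theta-1}\}.
\]
Then an $\epsilon$-optimal point can be found with $\tO(\Ks)$ passes and $\tO(\Ks^2\Te)$ single queries in expectation.
\end{cor}

\begin{proof}
Let $x$ have gap at most $\Delta\in(\epsilon,\epsilon_0]$. Add $\frac\mu2\|\cdot-x\|^2$ to $g$, with $\mu=\Delta^{1-2\theta}/(2c^2)$. This raises the optimal value by at most $\Delta/4$. Theorem~\ref{thm:upper} with accuracy $\Delta/4$ therefore gives a point with gap at most $\Delta/2$. The parameters of this call are $4G^2/(\mu\Delta)\le8\Te$ and $G^2/(\mu\gamma)\le2\kappa$. All three query bounds in Theorem~\ref{thm:upper} are $\tO(\Ks^2\Te)$, because $\Ks^3=O(\Te)$, and $\rho\le\Ks$ in Case C. Repeat $\lceil\log_2(\epsilon_0/\epsilon)\rceil$ times.
\end{proof}

\section{Applications}

{\bf Penalized DRO.} Consider the penalty $\frac{\lambda_1}2\|ny-\one\|^2$ and the regularizer $\frac{\lambda_2}{2}\|x\|^2$ used by \citet{yan2019}. Then $\kappa=G^2/(\lambda_1\lambda_2n)$. Theorem~\ref{thm:upper} gives $\tO(1+\kappa^{1/4})$ passes even if arbitrary convex constraints are imposed on $y$, such as moment, group or transport constraints.

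{\bf Constrained DRO.} Let $\phi^*$ be the indicator of a closed convex set $Y$, let $g$ be convex, and let $X$ have diameter $D_X$. Put $\xi=GD_X/\epsilon\ge1$. Table~\ref{tab:dro} gives the worst-case number of passes.

\begin{table}[h]
\centering
\caption{Passes needed for constrained DRO, up to logarithmic factors, when $n$ is large and the number of single queries is polynomial in $\xi$ and $\log n$.}\label{tab:dro}
\begin{tabular}{lc}
\toprule
Condition on $y\in Y$ & Passes\\
\midrule
none & $\xi^{2/3}$\\
$n\|y\|^2=O(1)$ (inside a $\chi^2$ ball) & $\xi^{1/2}$\\
$ny_i=O(1)$ (inside a CVaR set) & $\xi^{2/5}$\\
$ny_i=\Theta(1)$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds follow from Corollary~\ref{cor:leb} with $\theta=0$ and $c=D_X$. For the second row, first add $\frac{\gamma n}2\|y\|^2$ to $\phi^*$ with $\gamma$ a small multiple of $\epsilon$, so that $\kappa=O(\xi^2)$.

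For the lower bounds, use the instance of Theorem~\ref{thm:lower} with $\gamma=\tau=0$. It has $D_X^2\le2N$ and $\epsilon=\lambda/(6N)$, so $\xi^2\le1.2\,\Te$. Taking $\rho=n$ and $\rho=2$ gives the first and third rows. For the second row, take $\rho=n$ and run the same proof with the smaller value $N=\lfloor c_1\Te^{1/4}\rfloor$. Then $n\|y\|^2=O(1+\lambda^2N)=O(1)$ on $Y$.

For bounded losses, the full CVaR set needs no passes at all \citep{levy2020}. The third row shows that some of its convex subsets need polynomially many. The cost comes from non-decomposability, and it is present even when the ambiguity set is small.

\section{Conclusion}
We have determined, up to logarithmic factors, the number of full passes that a stochastic primal-dual algorithm needs for a non-decomposable objective with non-smooth losses. Under strong convexity and strong concavity, this number is the fourth root of the condition number. Two questions remain open. The first is whether the auxiliary problems can be replaced by simple proximal steps. The second is whether fully adaptive incremental access can reduce the total number of evaluations further.

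\appendix

\section{A Lemma on the Stability of the Weights}
For $y,y'\in Y$, define the symmetric quantity
\[
\calD(y,y')=\frac{\gamma n}2\|y-y'\|^2+\alpha\sum_{i\in I}\Big(\sqrt{y_i}-\sqrt{y_i'}\Big)^2.
\]

\begin{lem}\label{lem:stab}
(a) Let $y^w$ attain the maximum defining $\tphi(w)$. Then $y^\top w-\psi(y)\le\tphi(w)-\calD(y,y^w)$ for all $y\in Y$.

(b) If $y,y'\in Y$, $0\le\beta\le1/K$ and $0\le e\le4GR\,\one$, then
\[
(p+\beta y)^\top e\le2(p+\beta y')^\top e+\tfrac14\calD(y,y').
\]
\end{lem}

\begin{proof}
(a) The function $\psi$ is the sum of a convex function, $\frac{\gamma n}2\|\cdot\|^2$ and $-h$. Let $y^t=(1-t)y^w+ty$ for $t\in(0,1)$. Let $\mathrm{kl}(a,a')=a\log(a/a')-a+a'$, which is at least $(\sqrt a-\sqrt{a'})^2$. The Jensen gap of $a\log a$ in coordinate $i$ equals $(1-t)\mathrm{kl}(y^w_i,y^t_i)+t\,\mathrm{kl}(y_i,y^t_i)$. Hence
\[
(1-t)\psi(y^w)+t\psi(y)-\psi(y^t)\ge t(1-t)\frac{\gamma n}2\|y-y^w\|^2+t\alpha\sum_{i\in I}\Big(\sqrt{y_i}-\sqrt{y_i^t}\Big)^2.
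\]
Since $(y^t)^\top w-\psi(y^t)\le\tphi(w)$, the left side is at most $t(\tphi(w)-y^\top w+\psi(y))$. Divide by $t$ and let $t\to0$.

(b) We argue coordinatewise, using $\beta e_i\le\alpha/8$. For $i\in I$, the claim follows from $y_i\le2y_i'+2(\sqrt{y_i}-\sqrt{y_i'})^2$. For $i\notin I$ and $Q=\rho$, it follows from $\beta y_i\le p_i$. For $i\notin I$ and $Q=r/\gamma$, we use $\alpha\le r$ to get
\[
\beta e_i|y_i-y_i'|\le\frac{\gamma n}8(y_i-y_i')^2+\frac{2\beta^2e_i^2}{\gamma n}\le\frac{\gamma n}8(y_i-y_i')^2+p_ie_i.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:solve}}\label{app:solve}
All minima in this section are over $\calB$. For a vector $f$ of convex functions, let $F^f$ denote $F$ with $\ell(v)$ replaced by $f(v)$. We use only models built from cuts at points of $\calB$. Such models satisfy $0\le\ell-c\le4GR\,\one$ on $\calB$.

One pass at $x$ gives $u$, and one pass at $\bar v$ gives an initial model $c$. Choose $y$ to maximize $W(\cdot,c)$. By the minimax theorem, $W(y,c)=\min F^c\ge\min F-4GR$, where we used $\beta+\|p\|_1\le1$. We now describe one round, which improves the pair $(y,c)$.

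\emph{Reduction to a weighted sum.} Let $V=W(y,c)$, $z=p+\beta y$ and $A=F^c-V$. Let $c\le f\le\ell$ and $v\in\calB$. Put $e=f(v)-c(v)$, $w=u+\beta c(v)$ and $z^v=p+\beta y^w$. Then
\[
F^f(v)-F^c(v)=\max_{y'\in Y}\big\{y'^\top w-\psi(y')-\tphi(w)+(p+\beta y')^\top e\big\}.
\]
By Lemma~\ref{lem:stab}, this lies between $(z^v)^\top e$ and $2(z^v)^\top e$. The definition of $W$ and part (a) give
\[
A(v)\ge\tphi(w)-y^\top w+\psi(y)\ge\calD(y,y^w).
\]
Part (b), used in both directions, then gives $\frac12z^\top e-\frac18A(v)\le(z^v)^\top e\le2z^\top e+\frac14A(v)$. Therefore, on $\calB$,
\begin{align}\label{eqn:sandwich}
\tfrac12\big(A+z^\top(f-c)\big)\le F^f-V\le4\big(A+z^\top(f-c)\big).
\end{align}
Let $\Phi=A-z^\top c$, which is known and $\mu$-strongly convex. Let $H=\Phi+z^\top\ell$. The losses enter $H$ with fixed weights, and $\|z\|_1\le M$.

\emph{Stochastic updates.} We apply dual averaging \citep{xiao2010} to $H$ for $T=\lceil900M^2G^2/(\mu\delta)\rceil$ iterations. Put $\Sigma_t=t(t+1)/2$ and $\pi_t=t/\Sigma_T$, and let
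\[
w_t=\arg\min_{w}\Big\{\sum_{j<t}j\,\zeta_j^\top w+\Sigma_t\Phi(w)\Big\},\qquad \zeta_t=\|z\|_1\,\ell'_{i_t}(w_t),\qquad i_t\sim z/\|z\|_1.
\]
If $z=0$, take $\zeta_t=0$. Let $v=\sum_t\pi_tw_t$. By (\ref{eqn:tilt}), the quantity $\min_w\{\sum_{j\le t}j\zeta_j^\top w+\Sigma_t\Phi(w)\}$ increases from $t-1$ to $t$ by at least $t(\zeta_t^\top w_t+\Phi(w_t))-M^2G^2/\mu$. Summing over $t$, we get for all $w\in\calB$
\begin{align}\label{eqn:regret}
\sum_t\pi_t\big(\zeta_t^\top(w_t-w)+\Phi(w_t)-\Phi(w)\big)\le\frac{2M^2G^2}{\mu T}.
\end{align}

Let $c_i^\pi$ be the $\pi$-weighted average of the cuts of $\ell_i$ at $w_1,\ldots,w_T$. This model is used only in the analysis. Let $S=\Phi+z^\top c^\pi\le H$, let $w^S$ and $w^H$ minimize $S$ and $H$, and let $Z_0=H(v)-\min S$. Then $\frac\mu2\|w^S-w^H\|^2\le S(w^H)-\min S\le Z_0$.

Let $\varepsilon_t=\zeta_t-\sum_iz_i\ell_i'(w_t)$ and $\bar\varepsilon=\sum_t\pi_t\varepsilon_t$. Taking $w=w^S$ in (\ref{eqn:regret}) and using the convexity of $H$ gives
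\[
Z_0\le\frac{2M^2G^2}{\mu T}+\sum_t\pi_t\varepsilon_t^\top(w^H-w_t)+\bar\varepsilon^\top(w^S-w^H).
\]
The middle term has mean zero, since $w^H$ is fixed before the round. The last term is at most $\|\bar\varepsilon\|^2/\mu+Z_0/2$, and $\E\|\bar\varepsilon\|^2\le M^2G^2\sum_t\pi_t^2\le2M^2G^2/T$. Hence $\E Z_0\le8M^2G^2/(\mu T)$.

\emph{The pass.} For each $i$, draw $n_i=\max\{1,\lceil Tz_i/M\rceil\}$ independent times $t\sim\pi$. Let $\hat c_i$ be the average of the cuts of $\ell_i$ at the corresponding points $w_t$. This takes one pass and at most $T$ further single queries.

Given the points $w_t$, the affine function $z^\top(\hat c-c^\pi)$ has mean zero, and its gradient has second moment at most $\sum_iz_i^2G^2/n_i\le M^2G^2/T$. So, by (\ref{eqn:tilt}), the non-negative variable $Z=H(v)-\min(\Phi+z^\top\hat c)$ satisfies
\[
\E Z\le\frac{9M^2G^2}{\mu T}\le\frac{\delta}{100}.
\]

\emph{The update.} Choose $(y^+,c^+)$ to maximize $W$ over $y^+\in Y$ and $c_i^+\in\mathrm{conv}\{c_i,\hat c_i\}$, and call the value $V^+$. Let $f=\max\{c,\hat c\}$ coordinatewise. Then
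\[
F^f=\max_{y'\in Y,\ 0\le t\le p+\beta y'}\big\{y'^\top u-\psi(y')+(p+\beta y'-t)^\top c+t^\top\hat c+q\big\},
\]
and the expression in braces is jointly concave in $(y',t)$. So the minimax theorem gives $V^+=\min F^f$. Applying (\ref{eqn:sandwich}) first to $f$ and then to $\ell$,
\begin{align}\label{eqn:round}
V^+-V\ge\tfrac12\min(\Phi+z^\top\hat c)=\tfrac12(H(v)-Z)\ge\tfrac18(F(v)-V)-\tfrac12Z.
\end{align}

\emph{Convergence.} Let $\Theta=\min F-V\ge0$. By (\ref{eqn:round}), one round gives $\E\Theta^+\le\frac78\E\Theta+\delta/200$. After $O(\log(GR/\delta))=O(\Lambda)$ rounds, we have $\E\Theta\le\delta/20$. In the next round, (\ref{eqn:round}) and $V^+\le\min F$ give
\[
\E[F(v)-V]\le8\,\E\Theta+4\,\E Z\le\delta/2.
\]
One pass at $v$ checks whether $F(v)-W(y,c)\le\delta$. By Markov's inequality this holds with probability at least $1/2$. If it fails, we start again. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
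Let $(v,y,c)$ be an output of $\textsc{Solve}(\beta)$. Define
\[
L^+=(\bar y^+)^\top\bar c^++g=(p+\beta y)^\top c+q,\qquad \Xi=\tphi(u^+)-y^\top u^++\psi(y)\ge0.
\]
The guarantee of \textsc{Solve} reads
\begin{align}\label{eqn:split}
\Xi+(p+\beta y)^\top\ell(v)+q(v)-\min_{\calB}L^+\le\delta.
\end{align}
Since $\ell\ge c$, it follows that $\Xi\le\delta$, which is the last claim of the lemma. It also follows that $L^+(v)-\min_\calB L^+\le\delta$. Thus $v$ is within $\sqrt{2\delta/\mu}=R/8$ of the minimizer of $L^+$ over $\calB$. Likewise, $v$ is within $R/8$ of the minimizer $v_\beta$ of $F$ over $\calB$.

\emph{Short outputs.} If the output is short, the ball constraint is inactive for $L^+$, so $\min_\calB L^+=\min_XL^+$. Put $\varphi=y^\top\ell(v)-\psi(y)+g(v)$. The new upper bound satisfies
\[
U^+=\Xi+y^\top u^+-\psi(y)+(1-\beta)g(x)+\beta g(v)\le\Xi+(1-\beta)\tP(x)+\beta\varphi.
\]
By (\ref{eqn:split}), the inequality $p^\top\ell\ge p^\top\bar c$ and the convexity of $\psi$,
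\[
\tD(\bar y^+,\bar c^+)=\min_XL^+-\psi(\bar y^+)\ge\Xi-\delta+\beta\varphi+(1-\beta)\big(L(v)-\psi(\bar y)\big).
\]
Moreover, $L(v)-\psi(\bar y)\ge\tD(\bar y,\bar c)+\frac\mu2\|v-\bar v\|^2$. Subtracting, we obtain
\begin{align}\label{eqn:onestep}
\Gamma^+\le(1-\beta)\Big(\Gamma-\frac\mu2\|v-\bar v\|^2\Big)+\delta.
\end{align}
This proves the claim for (S1).

\emph{Step (S2).} Here $\beta=0$ and $\|v-\bar v\|>3R/4$. Recall that $\mu R^2=128\delta$. By (\ref{eqn:split}),
\[
\min_\calB L^+\ge L(v)-\delta\ge L(\bar v)+35\delta.
\]
Outside $\calB$ we have $L\ge L(\bar v)+64\delta$. So $\max\{L,L^+\}\ge L(\bar v)+35\delta$ on all of $X$. By the minimax theorem, some convex combination of $L$ and $L^+$ has the same lower bound. Hence $\tD$ increases by at least $35\delta$.

\emph{Step (S3).} Let $\beta<\beta'$ be the final endpoints, with objectives $F_\beta$ and $F_{\beta'}$. Every center $\bar v$ is within $G/\mu$ of $x_g$, and $R\le G/\mu$. Thus all the sets $\calB$, and all the iterates $x$, lie within $2G/\mu$ of $x_g$.

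The function $\tphi$ is $1$-Lipschitz for $\|\cdot\|_\infty$. So for $w\in\calB$, the difference $F_\beta(w)-F_{\beta'}(w)$ deviates from the constant $(\beta'-\beta)\bar y^\top\bar c(x)$ by at most
\[
2G\|w-x\|(\beta'-\beta)\le\frac{8G^2}{\mu}(\beta'-\beta).
\]
Strong convexity of both objectives gives
\[
\mu\|v_\beta-v_{\beta'}\|^2\le\frac{16G^2}{\mu}(\beta'-\beta)\le\frac{\mu R^2}{64}.
\]
Hence the two outputs are within $3R/8$ of each other. The output at $\beta'$ is not short, so the output $v$ at $\beta$ satisfies $\|v-\bar v\|\ge3R/8$. Then $(1-\beta)\frac\mu2\|v-\bar v\|^2\ge4.5\,\delta$, and (\ref{eqn:onestep}) gives $\Gamma^+\le(1-\beta)\Gamma-3\delta$. \qed

\end{document}
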